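# A SHORT PROOF OF THE UNIFORM CONVERGENCE RATE IN HIGH DIMENSIONAL CENSORED QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

Lasso penalized censored quantile regression is fitted recursively along a grid of quantile levels, so each fit inherits the errors of the earlier ones. Zheng, Peng and He (2018) obtained the uniform convergence rate of this estimator. We give a short proof of their theorem, whose only concentration tools are the inequalities of Hoeffding and Bernstein. The score is linearized on a single event, and the rest of the argument is deterministic. The proof also shows that one penalty level suffices for the whole grid, in which case the factor exponential in the sparsity disappears.

*MSC2020 subject classifications.* Primary 62J07; secondary 62N02.

*Key words and phrases.* Censored quantile regression, Lasso, Maurey's empirical method, uniform convergence rate.

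## 1. Introduction

Survival studies with genomic covariates often record far more predictors than subjects, although only a few predictors are expected to matter. The Lasso [Tibshirani (1996)] exploits this sparsity, and quantile regression [Koenker and Bassett (1978)] lets a predictor act differently on short and long survival times. Belloni and Chernozhukov (2011) analyzed the combination of the two for uncensored responses.

Under random censoring, the standard methods [Portnoy (2003), Peng and Huang (2008)] estimate the quantiles in increasing order, each from those below it. Zheng, Peng and He (2018), hereafter ZPH, added a Lasso penalty to the Peng–Huang recursion and named the resulting estimator L-HDCQR. Their main result, Theorem 4.1, bounds its error uniformly over the quantile levels by $C_1\exp(C_2s\tau_U)\sqrt{s\log(p\vee n)/n}$ plus a discretization term. Here $n$ is the sample size, $p$ the dimension, $s$ the sparsity and $\tau_U$ the highest level. Their proof combines chaining ideas with an induction over events, and rests on two propositions and thirteen lemmas.

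To our knowledge, that has remained the only proof for this estimator. Fei et al. (2021) use the result as an input to an inference procedure. The closest later work is He et al. (2022), who remove the exponential factor for a kernel smoothed estimator, with penalties that increase along the grid. Their theorem does not cover the unsmoothed estimator. Smoothing also underlies the recent streaming method of Huang et al. (2026).

In this paper, we simplify the proof through two changes. The first concerns the error inherited from earlier levels. ZPH bound its contribution to the score in the maximum norm and make the penalty dominate it. A larger penalty then produces a larger error, so the two must be tracked together. We bound the linear part of that contribution by the Cauchy–Schwarz inequality and let the curvature of the loss absorb it, which removes the feedback. The second change is that one linearization of an indicator function supplies both the curvature and the inherited error. It is proved on a finite set by Bernstein's inequality and extended to an $\ell_1$ ball by averaging.

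The ingredients have known sources. Induction along the grid goes back to Peng and Huang (2008). Measuring the inherited error in the prediction norm, with the resulting power of $1-\tau_U$, appears in He et al. (2022). The Lasso inequality follows the pattern of Bickel, Ritov and Tsybakov (2009), and localization by convexity is used in van de Geer (2008). The averaging device is Maurey's [Pisier (1981)]. Schapire et al. (1998) combined it with shifted indicators to prove margin bounds, and Oliveira (2013) applied it to restricted eigenvalues. Uniform bounds for quantile scores over sparse vectors appear, for example, in Bradic and Kolar (2017). Our contribution is to arrange these ideas into an elementary proof for the original estimator.

Section 2 recalls the model and the estimator. Section 3 states our theorem and deduces that of ZPH. The appendices contain all remaining proofs. The second-stage adaptive Lasso estimator of ZPH is not treated here.

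## 2. Preliminaries

### 2.1. Censored quantile regression

Let the survival time $T$ and the censoring time $C$ be independent given a covariate vector $Z\in\mathbb R^p$, whose first entry is 1. Put $Y=\log(T\wedge C)$ and $\Delta=1\{T\le C\}$. We observe $n$ independent copies $(Y_i,\Delta_i,Z_i)$. The model states that the conditional $\tau$-quantile of $\log T$ is
$$q(\tau)=Z^\top\beta_0(\tau),\qquad 0<\tau\le\tau_U<1.$$
Fix $\tau_0\in(0,\tau_U)$, and let $\tau_0<\dots<\tau_m=\tau_U$ be a grid with constant spacing $\epsilon_n$. Write
$$q_k=q(\tau_k),\qquad H(u)=-\log(1-u),\qquad w_r=H(\tau_{r+1})-H(\tau_r),\qquad H_U=H(\tau_U).$$
Note that $\sum_r w_r\le H_U$.

### 2.2. The estimator with Lasso type penalties

For $k=0,\dots,m$ in turn, let $\tilde\beta(\tau_k)$ be any minimizer of
$$Q_k(h)=\sum_{i=1}^n\Big\{\Delta_i|Y_i-Z_i^\top h|+(\Delta_i-2W_{ik})Z_i^\top h\Big\}+\lambda_k\|h\|_1,$$
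where
$$W_{ik}=\tau_0+\sum_{r<k}w_r1\{Y_i\ge Z_i^\top\tilde\beta(\tau_r)\}.$$
Set $\tilde\beta(\tau)=\tilde\beta(\tau_k)$ on $[\tau_k,\tau_{k+1})$. This is the L-HDCQR estimator, defined by equations (6) and (7) of ZPH.

## 3. Theoretical studies

### 3.1. Notation and regularity conditions

We write $\mathbb E_n$ for the sample average, $\|\cdot\|$ for the Euclidean norm, and $\|d\|_\Sigma=\{E(Z^\top d)^2\}^{1/2}$ for the prediction norm. Let $S$ be the union of the supports of $\beta_0(\tau)$ over $[\tau_0,\tau_U]$, and let $s=|S|\ge1$. The vector $d_S$ agrees with $d$ on $S$ and vanishes elsewhere. Put
$$\ell=\log(p\vee n),\qquad \gamma=\sqrt{\ell/n}.$$
All constants in the following conditions are positive and free of $n$.

**(R1)** (*Covariates*) $\|Z\|_\infty\le1$.

**(R2)** (*Densities*) The functions $F(t)=\Pr(Y\le t\mid Z)$ and $G(t)=\Pr(Y\le t,\Delta=1\mid Z)$ have derivatives $f$ and $g$, where the dependence on $Z$ is suppressed. For all values of $Z$, all $\tau\in[\tau_0,\tau_U]$ and $|t|\le\kappa$,
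$$\underline g\le g(q(\tau))\le f(q(\tau))\le\bar f,\qquad |\psi(q(\tau)+t)-\psi(q(\tau))|\le A|t|\quad\text{for }\psi=f,g.$$
The inequality $g\le f$ is automatic. We put $\theta=\bar f/\underline g$.

**(R3)** (*Coefficients*) Each coordinate of $\beta_0$ is $L$-Lipschitz on $[\tau_0,\tau_U]$.

**(R4)** (*Restricted eigenvalue*) For some $c_0>1$, let $\mathcal C=\{d:(c_0-1)\|d_{S^c}\|_1\le(c_0+1)\|d_S\|_1\}$. Then $\|d\|_\Sigma^2\ge\lambda_{\min}\|d\|^2$ for all $d\in\mathcal C$ with $\|d_{S^c}\|_0\le n$. We put $\phi=\sqrt{\lambda_{\min}/2}$.

**(R5)** (*Grid*) $c/n\le\epsilon_n\le\gamma/c$.

**(R6)** (*Early censoring*) $\pi_n:=\Pr(\log C\le q_0,\ \Delta=0)=O(n^{-1/2})$.

Conditions (R1)–(R5) follow from (C1), (C2), (C4), (C5a) and (C6) of ZPH, respectively. Their Assumption 3.1 bounds the sample frequency of the event in (R6) by a constant times $n^{-1/2}$. By Chebyshev's inequality, that frequency is at least $\pi_n-n^{-1/2}$ with probability at least $3/4$. Their assumption therefore implies (R6), even if it is only required to hold with probability $1/2$. Their restricted nonlinear impact condition (C5b) is not needed.

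### 3.2. Theoretical properties of L-HDCQR

Let $\sigma_0=\sqrt{\tau_0(1-\tau_0)}$, and let $\sigma_k=1\vee H(\tau_k)$ for $k\ge1$. We consider penalties satisfying
$$\lambda_k\ge6c_0\sigma_kn\gamma\quad(0\le k\le m),\qquad \lambda_0\le\lambda_1\le\dots\le\lambda_m\le Kn\gamma.\tag{1}$$
The nonrandom numbers $K\ge1$ and $s$ may depend on $n$, provided that
$$\zeta:=(Ks)^3\gamma\log n\to0.\tag{2}$$

**THEOREM 3.1.** *Assume* (R1)–(R6), (1) *and* (2). *There is a constant $C_*$, depending only on $\tau_0,\tau_U,\underline g,\bar f,c,c_0$ and $\lambda_{\min}$, such that the following holds for all large $n$ with probability at least $1-18(1+c^{-1})/(p\vee n)$. Every $Q_k$ has a minimizer, and for every choice of minimizers,*
$$\|\tilde\beta(\tau_k)-\beta_0(\tau_k)\|\le C_*\sqrt s\,\lambda_k/n,\qquad 0\le k\le m.$$
*Consequently,*
$$\sup_{\tau_0\le\tau\le\tau_U}\|\tilde\beta(\tau)-\beta_0(\tau)\|\le C_*K\sqrt{s\log(p\vee n)/n}+L\sqrt s\,\epsilon_n.$$

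We now recover the theorem of ZPH. They take $s$ fixed, $\log p=o(n^{1/2})$ and $\lambda_0=8c_0\sigma_0n\gamma$. For $k\ge1$, their tuning conditions read
$$2c_0\Big[\Big\{5\sqrt{\tau_k+H^2(\tau_k)}+3\Big\}n\gamma+\sum_{r<k}\iota_r\Big]\le\lambda_k\le c^{-1}n\gamma,\tag{a}$$
$$\iota_{k-1}\le\lambda_k-\lambda_{k-1}\le c^{-1}\epsilon_nn\gamma,\tag{b}$$
where, for positive constants $C_1'$ and $C_2'$,
$$\iota_r=\frac{\epsilon_n}{1-\tau_U}\Big\{\frac{6\bar fc_0}{c_0-1}\,C_1's(1+C_2's\epsilon_n)^rn\gamma+8\ell\Big\}.$$

**COROLLARY 3.1** (Theorem 4.1 of ZPH). *Assume* (R1)–(R6), *with $s$ fixed and $\log p=o(n^{1/2})$. Suppose that $\lambda_0\ge8c_0\sigma_0n\gamma$ and that* (a) *and* (b) *hold. Then there are constants $C_1,C_2,C_3$ such that, with probability at least $1-C_3/(p\vee n)$,*
$$
\begin{aligned}
\sup_{\tau_0\le\tau\le\tau_U}\|\tilde\beta(\tau)-\beta_0(\tau)\|&\le C_1e^{C_2s\tau_U}\sqrt{s\log(p\vee n)/n}+L\sqrt s\,\epsilon_n\\
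&\le\big(C_1e^{C_2s\tau_U}+L/c\big)\sqrt{s\log(p\vee n)/n}.
\end{aligned}
$$

Indeed, the $\iota_r$ are positive, so (a) and (b) give (1) with $K=1\vee c^{-1}$. Also $\gamma=o(n^{-1/4})$, which gives (2). Theorem 3.1 yields the first inequality with $C_1=C_*K$ and any $C_2\ge0$, and (R5) yields the second. Enlarging $C_3$ covers the finitely many remaining values of $n$.

**REMARK 1.** The constants in the penalty and in the bound can also be taken equal and free of $s$. For $k\ge1$, let $\lambda_k$ be the left-hand side of (a), and keep $\lambda_0=8c_0\sigma_0n\gamma$. Summing the geometric series gives (1) with $K=\alpha\{1+(C_1'/C_2')e^{C_2's\tau_U}\}$, where $\alpha\ge1$ does not depend on $s$, $C_1'$ or $C_2'$. The choice $C_1'=C_2'=2\alpha C_*$ then gives $C_*K\le C_1'e^{C_2's\tau_U}$. This also covers the extension to $s=o(\log n)$ noted by ZPH, since then $Ks=n^{o(1)}$ and (2) still holds.

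**REMARK 2.** The common penalty $\lambda_k\equiv6c_0(1\vee H_U)n\gamma$ satisfies (1). It gives the rate $\sqrt{s\log(p\vee n)/n}$, with a constant free of $s$, whenever $s^6\log(p\vee n)\log^2n=o(n)$. Increasing penalties are therefore unnecessary for the rate. The smoothed estimator of He et al. (2022) attains this rate under the milder sample size requirement $n\gtrsim s^3\log p$.

## APPENDIX A: PROPOSITIONS A.1 AND A.2

Throughout the appendices, the hypotheses of Theorem 3.1 hold and $n$ is large. All $O(\cdot)$ and $o(\cdot)$ bounds are nonrandom and uniform in the indices and vectors involved. Since $\ell\ge\log n$, both $1/n$ and $\pi_n$ are $o(\gamma)$.

Put $\mu_k=\lambda_k/(2n)$ and $\delta_k=\tilde\beta(\tau_k)-\beta_0(\tau_k)$. Define the score
$$U_k(d)=\frac1n\sum_{i=1}^nZ_i\Big[\Delta_i1\{Y_i<Z_i^\top(\beta_0(\tau_k)+d)\}-W_{ik}\Big]$$
and the matrices
$$J_k^\Delta=E[g(q_k)ZZ^\top],\qquad J_k^1=E[f(q_k)ZZ^\top].$$
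We fix three constants and a radius:
$$a=\frac1{\underline g}\Big(\frac2\phi+\frac{\theta H_U}{c\sigma_0}\Big),\qquad D=ae^{\theta H_U},\qquad B=6c_0\underline gD^2,\qquad \rho=BKs\gamma.$$

**PROPOSITION A.1.** *There are nonrandom vectors $b_k$, with $|d^\top b_k|\le\theta H_U\epsilon_n\|d\|_\Sigma$ for all $d$, and an event $\mathcal E$ of probability at least $1-18(1+c^{-1})/(p\vee n)$, on which the following holds for every $k$. If $\|d\|_1\le\rho$ and $\|\delta_r\|_1\le\rho$ for all $r<k$, then*
$$\Big\|U_k(d)-J_k^\Delta d-\sum_{r<k}w_rJ_r^1\delta_r+b_k\Big\|_\infty\le\frac52\sigma_k\gamma.\tag{3}$$

The penalty has to dominate only the right-hand side of (3), which does not involve the earlier errors. The next proposition is a deterministic consequence.

**PROPOSITION A.2.** *On $\mathcal E$, every $Q_k$ has a minimizer, and every choice of minimizers satisfies*
$$\|\delta_k\|_\Sigma\le D\sqrt s\,\mu_k,\qquad\|\delta_k\|_1\le Bs\mu_k,\qquad 0\le k\le m.$$

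## APPENDIX B: TECHNICAL PROOFS

The four lemmas used here are stated and proved in Appendix C.

**PROOF OF PROPOSITION A.1.** For $\xi\in\{1,\Delta\}$, define
$$I_k^\xi(d)=\mathbb E_n\big[\xi Z\big(1\{Y<q_k+Z^\top d\}-1\{Y<q_k\}\big)\big],$$
and let
$$M_k=\Delta1\{Y<q_k\}-\tau_0-\sum_{r<k}w_r1\{Y\ge q_r\}$$
be the residual at the true coefficients. Then, identically,
$$U_k(d)=\mathbb E_n[ZM_k]+I_k^\Delta(d)+\sum_{r<k}w_rI_r^1(\delta_r).$$
Let $\mathcal E$ be the intersection of the events in Lemmas C.3 and C.4, and take $b_k$ from Lemma C.4. Since $m\le n/c$,
$$\Pr(\mathcal E^c)\le18p(m+1)e^{-3\ell}\le18(1+c^{-1})/(p\vee n).$$
On $\mathcal E$, the left-hand side of (3) is at most $\sqrt6\,\sigma_k\gamma+(2+H_U)\,o(\gamma)$. This proves (3), because $\sqrt6<5/2$ and $\sigma_k\ge\sigma_0>0$. □

**PROOF OF PROPOSITION A.2.** Let $R_k=a\sqrt s\,\mu_k\prod_{r<k}(1+\theta w_r)$. The $\mu_k$ are nondecreasing, so telescoping the product gives
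$$a\sqrt s\,\mu_k+\theta\sum_{r<k}w_rR_r\le R_k\le D\sqrt s\,\mu_k.\tag{4}$$
We show by induction that $\delta_k$ exists and belongs to the closed set
$$\mathcal B_k=\{d:\|d\|_\Sigma\le R_k,\ \|d\|_1\le Bs\mu_k\}.$$
Note that $Bs\mu_k\le\rho/2$ by (1). Suppose that $\delta_r\in\mathcal B_r$ for all $r<k$, which is vacuous when $k=0$.

The vector $v(d)=U_k(d)+\mu_k\operatorname{sign}(\beta_0(\tau_k)+d)$ is a subgradient of the convex function $Q_k/(2n)$ at $\beta_0(\tau_k)+d$. We claim that
$$\|d\|_1\le\rho\ \text{ and }\ d^\top v(d)\le0\quad\Longrightarrow\quad d\in\mathcal B_k.\tag{5}$$
By (1), $\frac52\sigma_k\gamma\le5\mu_k/(6c_0)$. Hence (3), (R2) and the Cauchy–Schwarz inequality give
$$d^\top U_k(d)\ge\underline g\|d\|_\Sigma^2-\Big(\theta H_U\epsilon_n+\bar f\sum_{r<k}w_rR_r\Big)\|d\|_\Sigma-\frac{5\mu_k}{6c_0}\|d\|_1.$$
Since $\beta_0(\tau_k)$ vanishes off $S$, Lemma C.2(i) gives
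$$d^\top\operatorname{sign}(\beta_0(\tau_k)+d)\ge\|d_{S^c}\|_1-\|d_S\|_1\ge\frac{\|d\|_1}{c_0}-\frac{2\sqrt s}{\phi}\|d\|_\Sigma.$$
Insert both bounds into $d^\top v(d)\le0$. Using $\epsilon_n\le\gamma/c\le\mu_k/(c\sigma_0)$, the definition of $a$, and (4), we obtain
$$\underline g\|d\|_\Sigma^2+\frac{\mu_k}{6c_0}\|d\|_1\le\underline g\Big(a\sqrt s\,\mu_k+\theta\sum_{r<k}w_rR_r\Big)\|d\|_\Sigma\le\underline gR_k\|d\|_\Sigma.$$
It follows first that $\|d\|_\Sigma\le R_k$, and then that $\|d\|_1\le6c_0\underline gR_k^2/\mu_k\le Bs\mu_k$. This proves (5).

Now let $\delta$ be any minimizer of $Q_k(\beta_0(\tau_k)+\cdot)$ over the compact ball $\{\|d\|_1\le\rho\}$. For $0<t<1$, the subgradient inequality gives
$$2n(1-t)\,\delta^\top v(t\delta)\le Q_k(\beta_0(\tau_k)+\delta)-Q_k(\beta_0(\tau_k)+t\delta)\le0.$$
Thus $t\delta\in\mathcal B_k$ by (5), and letting $t\uparrow1$ gives $\delta\in\mathcal B_k$. Every minimizer over the ball is therefore interior to it, and so is a global minimizer by convexity. The set of global minimizers is convex, meets the ball and misses its boundary. It thus lies inside the ball, and hence in $\mathcal B_k$. □

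**PROOF OF THEOREM 3.1.** On $\mathcal E$, Proposition A.2 and Lemma C.2(ii) give $\phi^2\|\delta_k\|^2\le(D^2+B^2)s\mu_k^2$. This is the first assertion, with $C_*=\sqrt{D^2+B^2}/(2\phi)$. The second follows from (1), since (R3) gives $\|\beta_0(\tau)-\beta_0(\tau_k)\|\le L\sqrt s\,\epsilon_n$ on $[\tau_k,\tau_{k+1})$. □

## APPENDIX C: LEMMAS

We use two classical inequalities [Boucheron, Lugosi and Massart (2013), Chapter 2]. Let $\bar V$ be the average of $N$ independent copies of a variable $V$ with $|V|\le b$ and $EV^2\le v$. For $x>0$, the inequalities of Hoeffding and Bernstein give, respectively,
$$\Pr(|\bar V-EV|>x)\le2e^{-Nx^2/(2b^2)},\qquad \Pr\Big(|\bar V-EV|>\sqrt{\frac{2vx}N}+\frac{bx}N\Big)\le2e^{-x}.$$
Below, $E^*$ and $\Pr^*$ refer to auxiliary randomness, with the data held fixed, and $e_1,\dots,e_p$ are the coordinate vectors.

**LEMMA C.1** (Maurey). *Let $r>0$, $\|d\|_1\le r$ and $N\ge1$. There is a random vector $d^*$, which is an average of $N$ elements of $\{0,\pm re_1,\dots,\pm re_p\}$ and is supported within the support of $d$, such that $E^*d^*=d$ and*
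$$E^*\|d^*-d\|_\Sigma^2\le\frac{r^2}N,\qquad {\Pr}^*\big(|z^\top(d^*-d)|>\eta\big)\le2e^{-N\eta^2/(2r^2)}$$
*for all $\|z\|_\infty\le1$ and $\eta>0$.*

**PROOF.** Average $N$ independent vectors, each equal to $r\operatorname{sign}(d_j)e_j$ with probability $|d_j|/r$ for $j=1,\dots,p$, and to $0$ otherwise. Then $z^\top d^*$ is an average of $N$ independent variables in $[-r,r]$ with mean $z^\top d$. Its variance is at most $r^2/N$, and integrating over $z=Z$ gives the first bound. The second is Hoeffding's inequality. □

**LEMMA C.2.** *For all $d\in\mathbb R^p$,*

(i) $\|d\|_1/c_0+\|d_S\|_1-\|d_{S^c}\|_1\le2\sqrt s\,\|d\|_\Sigma/\phi$;

(ii) $\phi^2\|d\|^2\le\|d\|_\Sigma^2+\|d\|_1^2/s$.

**PROOF.** We first remove the support restriction in (R4), by showing that
$$\phi\|d\|\le\|d\|_\Sigma\qquad\text{for all }d\in\mathcal C.\tag{6}$$
If $d_{S^c}=0$, this follows from (R4). Otherwise, apply Lemma C.1 to $d_{S^c}$ with $r=\|d_{S^c}\|_1$ and $N=n$. The vector $d'=d_S+(d_{S^c})^*$ has mean $d$, and (R4) applies to each of its values. Therefore
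$$\lambda_{\min}\|d\|^2\le E^*\|d'\|_\Sigma^2\le\|d\|_\Sigma^2+\frac{\|d_{S^c}\|_1^2}n\le\|d\|_\Sigma^2+\Big(\frac{c_0+1}{c_0-1}\Big)^2\frac sn\|d\|^2.$$
Since $s/n\to0$ by (2), this proves (6).

The left-hand side of (i) is negative outside $\mathcal C$. On $\mathcal C$, it is at most $2\|d_S\|_1\le2\sqrt s\|d\|$, and (6) applies.

For (ii), let $u$ be supported on $S$, with independent symmetric entries $\pm\|d\|_1/s$. Then $\|(d+u)_S\|_1\ge\|d\|_1-\|d_S\|_1=\|d_{S^c}\|_1$, so $d+u\in\mathcal C$. By (6) and (R1),
$$\phi^2\|d\|^2\le\phi^2E^*\|d+u\|^2\le E^*\|d+u\|_\Sigma^2\le\|d\|_\Sigma^2+\|d\|_1^2/s.\qquad\square$$

**LEMMA C.3.** *With probability at least $1-16p(m+1)e^{-3\ell}$,*
$$\max_{0\le k\le m}\ \max_{\xi\in\{1,\Delta\}}\ \sup_{\|d\|_1\le\rho}\|I_k^\xi(d)-J_k^\xi d\|_\infty=o(\gamma).$$

**PROOF.** Put $\eta=\zeta^{1/4}\gamma$ and $N=\lceil2(\rho/\eta)^2\log n\rceil$. By (2),
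$$\eta\le\rho\le\kappa/2,\qquad\eta+\rho^2=o(\gamma),\qquad N\rho+N\gamma=O(\zeta^{1/2})=o(1).\tag{7}$$
Let $\mathcal N$ be the set of averages of $N$ elements of $\{0,\pm\rho e_1,\dots,\pm\rho e_p\}$. It has at most $(2p+1)^N\le e^{2N\ell}$ points.

Fix $k$ and $\xi$. Let $\psi=f$ if $\xi=1$, and $\psi=g$ if $\xi=\Delta$. Let $\omega\in[0,1]$ be the positive or the negative part of one coordinate of $Z$. Define
$$V(d,t)=\omega\xi\big(1\{Y<q_k+Z^\top d+t\}-1\{Y<q_k\}\big),\qquad\Lambda(d)=E[\omega\psi(q_k)Z^\top]d.$$
Each coordinate of $I_k^\xi(d)-J_k^\xi d$ is the difference of two quantities of the form $\mathbb E_nV(d,0)-\Lambda(d)$, so it suffices to bound these.

First take $d\in\mathcal N$ and $t=\pm\eta$. Then $|Z^\top d+t|\le2\rho\le\kappa$. Conditioning on $Z$ and using (R2), we get
$$|EV(d,t)-\Lambda(d)|\le\bar f\eta+2A\rho^2,\qquad EV(d,t)^2\le2\rho(\bar f+A\kappa).$$
Bernstein's inequality with $b=1$ and $x=(2N+3)\ell$, together with (7), shows that
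$$|\mathbb E_nV(d,t)-\Lambda(d)|=O\big(\eta+\rho^2+\gamma\sqrt{N\rho}+N\gamma^2\big)=o(\gamma)\tag{8}$$
except with probability $2e^{-x}$. There are at most $8p(m+1)e^{2N\ell}$ choices of $(k,\xi,\omega,d,t)$. Thus (8) holds for all of them with the stated probability.

Fix a sample in this event and any $d$ with $\|d\|_1\le\rho$. Take $d^*\in\mathcal N$ from Lemma C.1, with $r=\rho$. For each observation $i$, since $\omega\xi\ge0$,
$$V_i(d^*,-\eta)\le V_i(d,0)\le V_i(d^*,\eta)$$
unless $|Z_i^\top(d^*-d)|>\eta$. This exception has $\Pr^*$-probability at most $2/n$, and on it either inequality fails by at most 1. Averaging over $i$ and over $d^*$ gives
$$E^*\mathbb E_nV(d^*,-\eta)-\frac2n\le\mathbb E_nV(d,0)\le E^*\mathbb E_nV(d^*,\eta)+\frac2n.$$
Since $\Lambda$ is linear, $E^*\Lambda(d^*)=\Lambda(d)$. By (8), both outer expressions equal $\Lambda(d)+o(\gamma)$. □

**LEMMA C.4.** *There are nonrandom vectors $b_k$, with $|d^\top b_k|\le\theta H_U\epsilon_n\|d\|_\Sigma$ for all $d$, such that with probability at least $1-2p(m+1)e^{-3\ell}$,*
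$$\|\mathbb E_n[ZM_k]+b_k\|_\infty\le\sqrt6\,\sigma_k\gamma+o(\gamma),\qquad0\le k\le m.$$

**PROOF.** We first compute $E[M_k\mid Z]$. For $0<u\le\tau_U$,
$$\Pr(\log C\ge q(u)\mid Z)\ge1-F(q(\tau_U))>0,$$
because $f(q(\tau_U))>0$. A conditional atom of $\log T$ at $q(u)$ would therefore be an atom of $Y$, which (R2) excludes. Hence $\Pr(\log T\le q(u)\mid Z)=u$ and
$$1-F(q(u))=(1-u)\Pr(\log C\ge q(u)\mid Z).$$
Writing $\log T$ as its conditional quantile function at an independent uniform variable, we obtain the identity behind the Peng–Huang equation:
$$G(q(\tau))=\int_0^\tau\Pr(\log C\ge q(u)\mid Z)\,du=\int_0^\tau\{1-F(q(u))\}\,dH(u).\tag{9}$$
It follows that $E[M_k\mid Z]=-\pi(Z)-\chi_k(Z)$, where
$$\pi(Z)=\tau_0-G(q_0),\qquad\chi_k(Z)=\sum_{r<k}\int_{\tau_r}^{\tau_{r+1}}\{F(q(u))-F(q_r)\}\,dH(u).$$

The first term equals $\Pr(\log T\le q_0,\Delta=0\mid Z)$. It is nonnegative, and its mean is at most $\pi_n$. For the second, $q$ is continuous and nondecreasing on $[\tau_0,\tau_U]$, so (R2) gives $f\le\theta g$ throughout $[q_0,q_m]$. For $u\in[\tau_r,\tau_{r+1}]$, (9) then yields
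$$0\le F(q(u))-F(q_r)\le\theta\{G(q(u))-G(q_r)\}\le\theta\epsilon_n.$$
Thus $0\le\chi_k\le\theta H_U\epsilon_n$. The vector $b_k=E[Z\chi_k(Z)]$ satisfies the required bound by the Cauchy–Schwarz inequality, and $\|E[ZM_k]+b_k\|_\infty\le\pi_n=o(\gamma)$.

It remains to bound the fluctuation. Since $\tau_0\le H(\tau_0)$, we have $|M_k|\le1\vee H(\tau_k)$, so $EM_k^2\le\sigma_k^2$ for $k\ge1$. For $k=0$, the identity $M_0^2=\sigma_0^2+(1-2\tau_0)M_0$ gives $EM_0^2\le\sigma_0^2+\pi_n$. Apply Bernstein's inequality with $x=3\ell$ to each of the $p$ coordinates at each of the $m+1$ levels. With the stated probability, for all $k$,
$$\|\mathbb E_n[ZM_k]-E[ZM_k]\|_\infty\le\gamma\sqrt{6(\sigma_k^2+\pi_n)}+3(1\vee H_U)\gamma^2=\sqrt6\,\sigma_k\gamma+o(\gamma).\qquad\square$$
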